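# Why Does DPO Learn Diverse Values? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) trains a language model to rank preferred responses above rejected ones. Im and Li proved that, when the data form $K$ pairs of Gaussian clusters representing different human values, a finite period of DPO training fits the sample and generalizes. This paper gives a shorter proof of their theorem, with stronger conclusions under the same hypotheses. The proof consists of one chi-square tail bound, the Cauchy–Schwarz inequality, and one differential inequality that covers training and test samples together. With $Q$ samples per cluster, it improves the bound on the generalization error from $2KQ^2e^{-Q/45}$ to $e^{-Q/23}$. The same differential inequality also recovers their refined bounds and their extension to approximately orthogonal clusters.

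## 1 Introduction

> "*Our life is frittered away by detail.*" — Henry David Thoreau

A language model that serves many people must learn many values at once. These values interact during training, because prompts share features and responses share tokens. Im and Li [1] studied this interaction for DPO [2]. They modeled each value by two Gaussian clusters of embeddings and followed the *reward margin* of every sample through training. Their main result [1, Theorems 4.2 and 4.3] says that all training margins grow linearly for a fixed period, and that the generalization error at the end of this period is exponentially small.

Their proof has several stages. It establishes five families of concentration estimates for pairs of samples and converts them into bounds on the derivatives of the margins. It then uses a stopping time to obtain a lower trajectory and an upper trajectory. Finally, it repeats the concentration and derivative estimates for a test sample, conditionally on the training set. This leads us to ask: ***which property of the data actually makes DPO generalize in this model?***

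We show that it is enough for each embedding to lie within distance $1/13$ of its cluster mean. If the training embeddings do, then DPO correctly ranks *every* embedding that does. This statement is deterministic, so probability is needed only to bound the length of one Gaussian vector. Our contributions are as follows:

1. We prove the training and generalization guarantees of [1] by a single self-contained argument (Section 4.2, proved in Appendices A and B).
2. We improve the failure probability, the upper bound on the margins and the error bound, and we remove an unspecified constant (Section 4.2).
3. We derive the variants in the appendices of [1] from the same deterministic lemma (Section 4.3). The main proof does not depend on this extension.

## 2 A Motivating Example

Consider the value "risk-averse" without noise. Statements that express it have embedding $b+c$ and prefer *Yes* to *No*. Statements that oppose it have embedding $b-c$ and prefer *No* to *Yes*. Here $c$ is a unit vector orthogonal to the shared component $b$.

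A sample's margin is pushed up by its own cluster in proportion to $1+\|b\|^2$, and by the opposite cluster in proportion to $1-\|b\|^2$. The shared component cancels in the sum. If a second, orthogonal value also uses the token *Yes*, its two clusters push equally in opposite directions, and they cancel too. In suitable units of time $s$, every margin therefore solves $r'=2/(1+e^{r})$ with $r(0)=0$, so that $r(s)\approx s$ early in training.

Our proof measures how far noise can move a margin from this line. The answer is at most $7s/8$, which leaves the margin positive.

## 3 Preliminaries and Theoretical Setup

We work in the setting of [1].

**Model.** A prompt is identified with its fixed last-layer embedding $x\in\mathbb R^d$, and responses are single tokens. The model is $f_W(\cdot\mid x)=\operatorname{softmax}(Wx)$, and the reference model has weights $W_0$.

**Reward margin.** Let $y_w$ and $y_l$ be the preferred and rejected tokens, with one-hot vectors $\mathbf y_w$ and $\mathbf y_l$. For $\beta>0$, the reward margin is

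$$
r=\beta\left(\log\frac{f_W(y_w\mid x)}{f_W(y_l\mid x)}-\log\frac{f_{W_0}(y_w\mid x)}{f_{W_0}(y_l\mid x)}\right)
=\beta(\mathbf y_w-\mathbf y_l)^\top(W-W_0)x. \tag{1}
$$

Write $r_1,\dots,r_N$ for the margins of the training samples and $\sigma$ for the logistic function. Training is the gradient flow

$$
\tau\frac{dW}{dt}=-\nabla\mathcal L(W),\qquad \mathcal L=-\frac1N\sum_{j=1}^N\log\sigma(r_j),\qquad W(0)=W_0,
$$

where $\tau>0$. We use the rescaled time

$$
s=\frac{\beta^2t}{K\tau},
$$

where $K$ is the number of values. A prime denotes $d/ds$.

**Definition 3.1 (Population Risk).** The population risk, or generalization error, $\mathcal R(\mathcal P)$ is the probability that a fresh sample from $\mathcal P$ has margin $r\le0$.

**The preference distribution.** Let $c_1,\dots,c_K\in\mathbb R^d$ be orthonormal, and let $b$ be orthogonal to all of them, with $\|b\|=l_b$. Value $k$ has two distinct response tokens, and $u_k$ denotes the difference of their one-hot vectors. The two clusters of a value rank these tokens in opposite orders, as in [1, Appendix B].

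A *preference* is thus a triple $(x,k,a)$ with $k\in[K]$ and $a\in\{\pm1\}$. Its responses satisfy $\mathbf y_w-\mathbf y_l=au_k$, and its cluster mean is

$$
\mu=b+ac_k.
$$

Under $\mathcal P$, the pair $(k,a)$ is uniform and $x\sim\mathcal N(\mu,v^2I_d)$. The training set consists of $Q$ independent draws from each cluster, so $N=2KQ$. We denote them by $(x_j,k_j,a_j)$ and their means by $\mu_j$.

Each token is used by at most $Z$ values. (Counting a token's appearances by clusters or by samples only increases $Z$, so those conventions are covered as well.) The hypotheses of [1, Theorem 4.2] are

$$
\frac14\le l_b\le\frac12,\qquad Z\le\frac1{4l_b^2},\qquad d\le5Q,\qquad v\le\frac1{32\sqrt Q}. \tag{H}
$$

In particular, $Zl_b^2\le1/4$ and $Z\le4$.

## 4 Theoretical Framework and Guarantees

### 4.1 Reward Dynamics

We start from the margin equation of [1, Lemma 4.1], which we rederive in Appendix A.

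**Lemma 4.1.** *The margin of any preference $(x,k,a)$, in the training set or not, satisfies $r(0)=0$ and*

$$
r'=\sum_{j=1}^N w_j\langle x,x_j\rangle\,\sigma(-r_j),\qquad\text{where}\quad w_j=\frac{a\,a_j\langle u_k,u_{k_j}\rangle}{2Q}. \tag{2}
$$

**Interpretation.** Every factor $\sigma(-r_j)$ starts at $1/2$. The sum of the coefficients $w_j\langle x,x_j\rangle$ therefore determines the initial slope, and the sum of their absolute values limits how quickly the slope changes. These two sums are all that we need to control.

### 4.2 Theoretical Guarantees

The next two theorems are numbered to match their counterparts in [1]. They are proved together in Appendix B.

**Theorem 4.2 (Training Reward Guarantee).** *Assume (H). On an event of probability at least $1-2KQe^{-Q/23}$, every training margin satisfies*

$$
\frac s8\le r_j(s)\le\frac{15s}8\qquad\text{for all }0\le s\le\frac29. \tag{3}
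$$

**Theorem 4.3 (Generalization Error).** *Assume (H). On the same event, for all $0<s\le2/9$,*

$$
\mathcal R(\mathcal P)\le e^{-Q/23}.
$$

**Recovering the original statements.** The final time in [1] is $\tau_1=K\tau\log3/(5\beta^2)$. It corresponds to $s=(\log3)/5<0.22<2/9$. The conclusions compare as follows.

| | Im and Li [1] | This paper |
|---|---|---|
| Training margins for $t\le\tau_1$ | $[s/8,\ 5s]$ | $[s/8,\ 15s/8]$ |
| Training margins at $\tau_1$ | $[\frac{\log3}{40},\ \log3]$ | $[\frac{\log 3}{40},\ \frac{3\log3}{8}]$ |
| Error at $\tau_1$ | $2KQ^2e^{-Q/45}$, for $Q\ge40$ | $e^{-Q/23}$ |
| Failure probability | $8KQ^{9/4}\exp\left(-\min\left(\frac{c\sqrt Q}5,\frac{Q^{3/4}}{256}\right)\right)$ | $2KQe^{-Q/23}$ |

Since $Q/23\ge Q^{3/4}/256$, our failure probability is smaller for all $K,Q\ge1$, whatever the constant $c>0$. Both theorems of [1] therefore follow in full.

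**Implications for value diversity.** The number of values affects the confidence level and the time scale, but not the error bound. For $K=10$ and $Q=270$, the error is below $10^{-5}$ with probability at least $0.95$. The earlier error bound exceeds $1$ at these parameters.

### 4.3 Extension to Larger Noise and Approximate Orthogonality

The appendices of [1] allow a larger $v$ and slightly perturbed concept vectors. The following theorem contains both variants. Its proof and the comparison are in Appendix C.

**Theorem 4.4 (Perturbed Clusters).** *Assume (H), with its last condition weakened to $0<v\le1/(4\sqrt Q)$. Allow each Gaussian cluster to be centered at any fixed point within distance $1/250$ of $b+ac_k$. Put $q=\exp(-1/(9216v^2))$. With probability at least $1-4KQq$, every training margin satisfies (3), and $\mathcal R(\mathcal P)\le2\sqrt{KQ}\,q$ for all $0<s\le2/9$.*

## 5 Related Works

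**Theory of preference optimization.** The closest work is [1], which contains the only earlier proof of these guarantees that we know. The model, the margin equation and the idea of comparing sample inner products with those of the means all come from that paper. The same authors analyzed the early motion of the decision boundary for a single pair of clusters, with clean labels [3] and with noisy labels [4]. Wills et al. [5] give finite-sample bounds for DPO through empirical risk minimization, rather than along a training trajectory.

**Gradient methods on clustered data.** Our tools are standard. Chatterji, Long and Bartlett [6] study logistic training under the deterministic assumption that samples lie in small balls around cluster centers. Comparing a flow with its behavior at initialization is familiar from lazy training [7]. Bounding a supremum in terms of itself is the usual short-time form of Grönwall's argument. Our contribution is to center the sigmoid at $1/2$ in (2), so that the interference between cluster means cancels exactly in the leading term. This leaves enough room to treat the noise in the worst case and still meet the constants of [1].

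## 6 Discussions

**What about non-Gaussian clusters?** Appendix B uses no independence between samples, and it uses the conditions on $d$ and $v$ only in one tail bound. Suppose instead that each embedding is farther than $1/13$ from its cluster mean with probability at most $p$. The same proof gives (3) and $\mathcal R(\mathcal P)\le p$ with probability at least $1-Np$.

**Conclusion.** Under (H), DPO generalizes because it learns a whole ball around each cluster mean, and these balls carry almost all of the probability. Proving this requires no pairwise concentration, no stopping time and no separate analysis of test margins.

**Limitations.** Like the original theorems, ours concern single-token responses, fixed embeddings and gradient flow. They give sufficient conditions only. The decay in $Q$ comes from the way (H) ties $d$ and $v$ to $Q$, so it does not establish a lower bound on the number of samples needed per value.

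## A Proof of Lemma 4.1

**Proof.** By (1) and the identity $\frac{d}{dz}\log\sigma(z)=\sigma(-z)$,

$$
\tau\frac{dW}{dt}=\frac\beta N\sum_{j=1}^N\sigma(-r_j)\,a_ju_{k_j}x_j^\top .
$$

The right side is smooth and bounded in $W$, so the flow exists for all time. Multiplying by $\beta au_k^\top$ on the left and by $x$ on the right gives $\tau\,dr/dt$. Substituting $s=\beta^2t/(K\tau)$ and $N=2KQ$ yields (2). Finally, $r(0)=0$ because $W(0)=W_0$. ∎

## B Proofs of Theorem 4.2 and Theorem 4.3

Fix the training set. For a preference $(x,k,a)$, with $\mu=b+ac_k$ and weights $w_j$ as in (2), define its *distortion* by

$$
E=\sum_{j=1}^N|w_j|\,\big|\langle x,x_j\rangle-\langle\mu,\mu_j\rangle\big|.
$$

The weights satisfy

$$
\sum_jw_j=0,\qquad\sum_j|w_j|=\sum_{i=1}^K|\langle u_k,u_i\rangle|\le2Z. \tag{4}
$$

The equalities hold because every value has $Q$ samples of each sign. The inequality holds because each of the two tokens of value $k$ is used by at most $Z$ values.

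**Lemma B.1.** *Suppose that $Zl_b^2\le1/4$ and that every training sample has distortion at most $4/3$. Then every preference with distortion at most $4/3$ satisfies $|r(s)-s|\le7s/8$ for $0\le s\le2/9$.*

**Proof.** Fix such a preference. Since $\langle\mu,\mu_j\rangle=l_b^2+aa_j\mathbb 1[k_j=k]$ and $\|u_k\|^2=2$,

$$
w_j\langle\mu,\mu_j\rangle=l_b^2w_j+\frac{\mathbb 1[k_j=k]}{Q}.
$$

By (4), these numbers sum to $2$, and their absolute values sum to at most $2+2Zl_b^2\le5/2$. The coefficients $C_j=w_j\langle x,x_j\rangle$ therefore satisfy

$$
\Big|\sum_jC_j-2\Big|\le\frac43,\qquad\sum_j|C_j|\le\frac52+\frac43<4.
$$

Using (2) and $|\sigma(z)-\frac12|\le|z|/4$, we obtain

$$
|r'-1|\le\frac12\Big|\sum_jC_j-2\Big|+\frac14\sum_j|C_j|\,|r_j|\le\frac23+\max_j|r_j|. \tag{5}
$$

By hypothesis, (5) also holds with any training margin in place of $r$.

Let $D$ be the supremum of $|r(s)-s|/s$ over $0<s\le2/9$ and over these $N+1$ margins. It is finite, because the margins start at $0$ and have bounded derivatives by (2). We have $\max_j|r_j(s)|\le(1+D)s$, so integrating (5) gives, for each of the $N+1$ margins,

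$$
\frac{|r(s)-s|}{s}\le\frac23+\frac{(1+D)s}2\le\frac23+\frac{1+D}9 .
$$

Hence $D\le(7+D)/9$, that is, $D\le7/8$. ∎

**Proof of Theorems 4.2 and 4.3.** Call a preference *central* if $\|x-\mu\|\le1/13$. In every cluster, $\|x-\mu\|^2$ is distributed as $v^2\chi_d^2$, and (H) gives $6Qv^2\le6/1024<1/13^2$. Since $\mathbb E\,e^{\chi_d^2/12}=(6/5)^{d/2}$ and $d\le5Q$, Markov's inequality yields

$$
\Pr(\text{not central})\le\Pr(\chi_d^2>6Q)\le e^{-Q/2}(6/5)^{5Q/2}\le e^{-Q/23}. \tag{6}
$$

The last step uses $\frac12-\frac52\log\frac65>0.044>\frac1{23}$. Thus all training samples are central with probability at least $1-2KQe^{-Q/23}$.

On this event, take any central preference. Every cluster mean has norm $\sqrt{1+l_b^2}$, so Cauchy–Schwarz and (4) give

$$
E\le2Z\left(\frac{2\sqrt{1+l_b^2}}{13}+\frac1{13^2}\right)\le\frac{4\sqrt{17}}{13}+\frac8{169}<1.32<\frac43 .
$$

Here we used $Z\le4$ and $Z^2(1+l_b^2)\le Z^2+Z/4\le17$.

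Lemma B.1 now shows that every central preference has $s/8\le r(s)\le15s/8$ on $[0,2/9]$. Applied to the training samples, this is Theorem 4.2. It also shows that, for $0<s\le2/9$, a fresh sample can have $r(s)\le0$ only if it is not central. By (6), this is Theorem 4.3. ∎

## C Larger Noise and Approximately Orthogonal Clusters

**Proof of Theorem 4.4.** By Lemma B.1, it suffices to bound distortions, which we still measure from the unperturbed means $\mu=b+ac_k$. The noise is now too large for Cauchy–Schwarz, so we bound inner products individually, as [1] does.

Write $x=\nu+\xi$ and $x_j=\nu_j+\xi_j$, where $\nu$ and $\nu_j$ are the actual cluster centers. For any fixed $z$ with $\|z\|\le2$, the Gaussian tail bound gives

$$
\Pr\big(|\langle\xi,z\rangle|>\tfrac1{24}\big)\le2e^{-1/(4608v^2)}=2q^2. \tag{7}
$$

Since $dv^2\le5/16$, the exponential moment used in (6) gives

$$
\Pr\big(\|\xi\|^2>\tfrac12\big)\le e^{d/10-1/(24v^2)}\le e^{-1/(96v^2)}\le q^2 .
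$$

Consider the event on which the following all hold:

1. $\|\xi_j\|^2\le1/2$ for every $j$.
2. $|\langle\nu,\xi_j\rangle|\le1/24$ for every $j$ and each of the $2K$ centers $\nu$.
3. $|\langle\xi_m,x_j\rangle|\le1/24$ whenever $m\ne j$.

Every center has norm at most $\sqrt5/2+1/250$, so item 1 implies $\|x_j\|\le2$. Apply (7) directly for item 2. For item 3, apply it conditionally on $x_j$ when $\|x_j\|\le2$. The event then fails with probability at most

$$
\big(N+4KN+2N(N-1)\big)q^2\le4N^2q^2=(4KQq)^2 .
$$

On the event, decompose

$$
\langle x,x_j\rangle-\langle\mu,\mu_j\rangle=\langle\xi,x_j\rangle+\langle\nu,\xi_j\rangle+\big(\langle\nu,\nu_j\rangle-\langle\mu,\mu_j\rangle\big).
$$

The bracket has absolute value at most $\sqrt5/250+1/250^2<1/96$. If $|\langle\xi,x_j\rangle|\le1/24$ for all $j$, then (4) gives

$$
E\le8\left(\frac1{24}+\frac1{24}+\frac1{96}\right)=\frac34 .
$$

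By (7), a fresh sample violates this condition with probability at most $2Nq^2=4KQq^2$.

For training sample $m$, the condition can fail only at $j=m$. There $|\langle\xi_m,x_m\rangle|\le1/24+1/2$ and $|w_m|=1/Q\le1$. Its distortion is thus at most $3/4+1/2<4/3$.

Lemma B.1 gives (3) and $\mathcal R(\mathcal P)\le4KQq^2$, with failure probability at most $(4KQq)^2$. A probability is at most its own square root, so both stated bounds follow. ∎

**Remark (Recovering the appendix results of [1]).** Theorems B.3, B.4, C.5 and C.6 of [1] have a parameter $0<\epsilon\le1/(16v(Z+2))$. Each allows a failure probability of at least $(8Z+4)KQ^2e^{-\epsilon^2/16}$, and their error bound is

$$
2KQ^2\exp\left(-\frac{\epsilon^2}{2(2+dv^2+\epsilon v)}\right).
$$

Since $\epsilon\le1/(48v)$, we have $q\le e^{-\epsilon^2/4}$. Both bounds in Theorem 4.4 are therefore at least as strong.

In Theorems C.5 and C.6, each unit concept vector has inner product at least $1-\delta^2/8$ with its own signed basis vector, where $\delta\le\epsilon v/8$. The distance between the two vectors is at most $\delta/2\le1/768$. Theorem 4.4 thus applies with the signed basis vectors as the $c_k$.

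Finally, the trajectory bounds there are $[s/8,\,5s]$ and $[s/16,\,5s]$, and both follow from (3). For Theorem B.3 we use the upper trajectory $5s$ derived in its proof. The expression $2dv^2\beta^2t/(N\tau)$ in its statement is a misprint, since it falls below the lower trajectory for small $v$.
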